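# Sharp Convergence Rates for Chebyshev–Uzawa Smoothers in Matrix-free Multigrid for Stokes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-free monolithic multigrid method of Jodlbauer, Langer, Wick and Zulehner for Taylor–Hood elements has three parameters: the number $m$ of inexact Uzawa steps, and the degrees $k_A$ and $k_S$ of the Chebyshev–Jacobi polynomials for the velocity block and the Schur complement. The known bound $O(m^{-1/2})$ shows no gain from either degree. We prove that the two degrees play very different roles. Consider uniformly refined, inf-sup stable meshes of a convex polygon or polyhedron, with the Schur complement scaled by the diagonal of the pressure mass matrix. Then the two-grid contraction number is $O(m^{-1/2}k_A^{-1})$ once $k_S$ exceeds a multiple of $\log^2k_A$. The W-cycle inherits this bound when it is small enough. For $\mathcal Q_2$-$\mathcal Q_1$ elements on fine Cartesian meshes, the two-grid order is exact. With a different velocity polynomial, a single Uzawa step costing $O(N)$ matrix-vector products gives the rate $O(N^{-2}\log^4N)$. On fine periodic $\mathcal Q_2$-$\mathcal Q_1$ meshes, no symmetric two-grid method with a diagonally scaled polynomial smoother of degree $N$ beats the order $N^{-2}$, and the classical smoothing property cannot decay faster than $N^{-1}$.

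## 1 Introduction

The generalized Stokes problem
$$-\mu\Delta u+\gamma\varrho u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$
with $d\in\{2,3\}$ and constants $\mu,\varrho>0$, $\gamma\ge0$, contains the Stokes problem as the case $\gamma=0$. Its Taylor–Hood discretization is a linear system
$$\mathbf K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathbf K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}.$$
Jodlbauer, Langer, Wick and Zulehner [1] solve it by geometric multigrid with the symmetric inexact Uzawa smoother
$$\hat u=u+\hat A^{-1}(f-Au-B^Tp),\quad p^+=p+\hat S^{-1}(B\hat u-g),\quad u^+=\hat u-\hat A^{-1}B^T(p^+-p).\tag{2}$$
Here $\hat A^{-1}$ and $\hat S^{-1}$ are Chebyshev–Jacobi approximations, of degrees $k_A$ and $k_S$, to the inverses of $A$ and $\tilde S=B\hat A^{-1}B^T$. The two polynomials are nested. Hence $m$ steps cost between $N$ and $4N$ products with $A$, $B$ and $B^T$, where
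$$N=m(k_A+1)(k_S+1).$$

The analysis in [1] combines Verfürth's approximation property [4] with the smoothing property of Schöberl and Zulehner [2]; see also [3]. It gives the rate $O(m^{-1/2})$ whatever the degrees are, and the parameters are tuned by experiment. Semi-iterative acceleration can improve smoothing rates of this kind to $O(m^{-1})$ [6]. The Braess–Sarazin smoother and its inexact versions [7, 8] also reach $O(m^{-1})$, but they need a global solver for a Poisson-like problem, as do the smoothers of [9]. Local Fourier analysis gives numerical rates for fixed parameters [11, 12]. For positive definite problems, in contrast, polynomial smoothers of degree $N$ give the rate $O(N^{-2})$; see Lottes [10] and the references there. We know of no comparable result for local smoothers for (1).

In this paper, we ask how the rate depends on all three parameters, and how the work should be divided among them. Under the assumptions of Section 2, and with the pressure mass diagonal, Theorem 1 gives the following two-grid bounds.

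| Velocity polynomial | Parameters | Contraction number |
|---|---|---|
| that of [1] | $k_S=k_A$, any $m$ | $O(N^{-1/2})$ |
| that of [1] | $m=1$, $k_S\sim\log^2k_A$ | $O(N^{-1}\log^2N)$ |
| modified, see (12) | $m=1$, $k_S\sim\log^2k_A$ | $O(N^{-2}\log^4N)$ |

For $\mathcal Q_2$-$\mathcal Q_1$ elements on fine periodic meshes, the first row is sharp, so trading steps for equal degrees gains nothing in order. On the same meshes, the last row is optimal up to the logarithm, and it lies beyond the reach of the classical smoothing property.

The gain comes from the divergence residual that the smoother leaves behind. For small $k_S$ this residual is large, but we show that it is smooth, so that the coarse grid removes it. The idea is suggested by the fact, known from Cahouet and Chabard [13], that the Schur complement of a generalized Stokes problem acts like a Laplacian on smooth pressures.

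Section 2 fixes the discretization. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Mixed Variational Formulation and Discretization

Let $\Omega$ be a convex polygon or polyhedron, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the $L^2$ inner product and norm. We put
$$a(u,v)=\mu(\nabla u,\nabla v)+\gamma\varrho(u,v),\qquad b(v,q)=-(\operatorname{div}v,q),$$
$$\mathcal B((u,p),(v,q))=a(u,v)+b(v,p)+b(u,q),\qquad \|(u,p)\|_E=\|\nabla u\|+\|p\|_{L^2/\mathbb R}.$$

Let $d_\Sigma$ be the distance to the corners ($d=2$) or edges ($d=3$) of $\Omega$. If $g$ has mean zero and $\mathcal B((u,p),(v,q))=(f,v)+(g,q)$ for all $(v,q)\in H_0^1(\Omega)^d\times L^2(\Omega)$, then
$$\|u\|_{H^2}+\|\nabla p\|\le C\big(\|f\|+\|\nabla g\|+\|g/d_\Sigma\|\big).\tag{3}$$
See [14] for $d=2$ and [15, 16] for $d=3$. The case $\gamma>0$ follows by moving $\gamma\varrho u$ to the right-hand side.

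The meshes arise by uniform refinement of a fixed quadrilateral or hexahedral mesh. We use $\mathcal Q_k$-$\mathcal Q_{k-1}$ elements with fixed $k\ge2$ and nodal bases. The pressure nodes are the Gauss–Lobatto points, which for $k\le3$ are the equidistant ones. We assume the discrete inf-sup condition uniformly on all levels; see [1, Appendix A] for sufficient conditions.

We also admit the *periodic case*. There $\Omega$ is the unit torus, the cells are cubes, $\gamma=0$, and velocities are taken modulo constants. Then (3) holds without its last term.

The positive constants $c$ and $C$ may depend on $\Omega$, the coarsest mesh, $k$, $\mu$ and $\gamma\varrho$. They never depend on the mesh size $h$ or on $m,k_A,k_S$. The sign $\sim$ denotes two-sided bounds with such constants.

Let $M_p$ be the pressure mass matrix. The Jacobi scalings are $D_A=\operatorname{diag}A$ and a diagonal matrix $D_S\sim M_p$. All three inexpensive choices of $D_S$ in [1] have this property. **We rescale the nodal bases so that $D_A=I$ and $D_S=I$**, and identify finite element functions with their coefficient vectors. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and matrix norms without subscript are spectral norms.

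Pressures, and periodic velocities, are normalized to be $\langle\cdot,\cdot\rangle$-orthogonal to the constant functions. Then
$$|v|\sim h^{-1}\|v\|,\qquad |q|\sim\|q\|\le C\|\nabla q\|,\qquad \|A\|\sim\|B\|\sim1.$$

For $D_S=\operatorname{diag}M_p$, Appendix A shows that there is a constant $\kappa_0>0$ such that all discrete pressures, normalized or not, satisfy
$$|\langle g,q\rangle-\kappa_0(g,q)|\le Ch\|g\|_{H^1}\|q\|.\tag{4}$$

## 3 Matrix-free Geometric Multigrid Solvers

### 3.1 Multigrid Algorithm

Let $\mathbf P$ be the natural prolongation from the next coarser level, and let $\mathbf K_H=\mathbf P^T\mathbf K\mathbf P$. We write
$$\mathbf Z=\mathbf K^{-1}-\mathbf P\mathbf K_H^{-1}\mathbf P^T,\qquad \mathbf C=\mathbf Z\mathbf K.$$
If $\mathbf S$ is the iteration matrix of (2), the two-grid method with $m\ge1$ pre- and post-smoothing steps has the iteration matrix $\mathbf M=\mathbf S^m\mathbf C\mathbf S^m$. For the W-cycle on level $\ell$ we have $\mathbf M_0^W=0$ and
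$$\mathbf M^W_\ell=\mathbf M+\mathbf S^m\mathbf P(\mathbf M^W_{\ell-1})^2\mathbf K_H^{-1}\mathbf P^T\mathbf K\mathbf S^m.\tag{5}$$

### 3.2 Approximation Property

The function $\mathbf Zy$ is the difference between the fine and the coarse solution for the load $y$. Galerkin orthogonality gives
$$\langle\mathbf Zy,y'\rangle=\mathcal B(\mathbf Zy,\mathbf Zy'),\qquad |\langle\mathbf Zy,y'\rangle|\le C\|\mathbf Zy\|_E\|\mathbf Zy'\|_E.\tag{6}$$

Let $0<\kappa\le1$ and $\Lambda=\log(4/\kappa)$. In the periodic case, put $\kappa=0$ and $\Lambda=1$ instead. For a discrete pressure $g$, define
$$[g]=h\|\nabla g\|+\kappa|g|.$$
Part (a) of the next lemma is the classical approximation property [4]. Part (b) improves it for smooth divergence data.

**Lemma 1.** *Let $(u,p)=\mathbf K^{-1}(f,g)$.*

*(a) We have $\|\mathbf Z(f,g)\|_E\le C(|f|+|g|)$. In particular, $\|\mathbf Z\|\le C$.*

*(b) If $D_S=\operatorname{diag}M_p$, then, with $C$ independent of $\kappa$,*
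$$h\|\nabla p\|+\|\mathbf Z(f,g)\|_E\le C\big(|f|+\Lambda[g]\big).\tag{7}$$

*Proof.* We bound the left-hand side of (7) for two kinds of loads.

First, let the load be given by functions $(f_0,g_0)$. We use (3), Céa's lemma on both levels, and an inverse inequality applied to the difference between $p$ and a Clément interpolant of the exact pressure. This gives the bound
$$Ch\big(\|f_0\|+\|\nabla g_0\|+\|g_0/d_\Sigma\|\big).$$
Second, let the load be a functional $G$ on the pressures with $G(1)=0$. Stability and an inverse inequality give the bound $C\sup_q|G(q)|/\|q\|$.

The vector $f$ is the load of a function $f_0$ with $\|f_0\|\le Ch^{-1}|f|$. Treating $g$ as a load of the second kind proves (a).

For (b), we use the logarithmic Hardy inequality from Appendix A,
$$h\|g/(d_\Sigma+h)\|\le C\Lambda[g].\tag{8}$$
Put $\chi=\min(1,d_\Sigma/h)$, and fix $\eta\in C_0^\infty(\Omega)$ with integral one. Let $g_0=\chi g-\eta\int\chi g$. In the periodic case take $\chi=1$.

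Each of $\chi/d_\Sigma$, $|\nabla\chi|$ and $(1-\chi)/h$ is at most $2/(d_\Sigma+h)$. Moreover, (4) with $q=1$ gives $|\int g|\le Ch\|\nabla g\|$. Hence
$$\|g-g_0\|+h\|\nabla g_0\|+h\|g_0/d_\Sigma\|\le C\Lambda[g].$$
By (4), we can write $\langle g,q\rangle=\kappa_0(g_0,q)+G(q)$ with $G(1)=0$ and $|G(q)|\le C\Lambda[g]\|q\|$. The two bounds above now give (7). ∎

### 3.3 Matrix-free Smoothers and Smoothing Property

#### 3.3.1 Scaled Polynomials

Let $X$ be $A$ or $\tilde S$, let $\beta\ge\lambda_{\max}(X)$, and put $n=k_A+1$ or $n=k_S+1$ accordingly. A polynomial $r$ of degree $n$ with $r(0)=1$ defines
$$\hat X^{-1}=\big(I-r(X/\beta)\big)X^{-1},\tag{9}$$
which is a polynomial of degree $n-1$ in $X$. Then
$$\hat X-X=\beta\,\psi(X/\beta),\qquad \psi(t)=\frac{t\,r(t)}{1-r(t)}.\tag{10}$$

Let $T_n$ be the Chebyshev polynomial of the first kind. The scaled Chebyshev–Jacobi method of [1], with its interval $[\beta/2,\beta]$, corresponds to
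$$r(t)=\frac{1+T_n(3-4t)}{1+T_n(3)},\qquad\text{for which we put }\varepsilon=\frac1n.\tag{11}$$
For the velocity block we also allow, with $\zeta=\tan^2\frac{\pi}{2n+2}$,
$$r(t)=\frac{\zeta}{2(t+\zeta)}\Big(1-T_{n+1}\Big(1-2\,\frac{t+\zeta}{1+\zeta}\Big)\Big),\qquad\text{for which we put }\varepsilon=\frac1{n^2}.\tag{12}$$
This is a polynomial of degree $n$ with $r(0)=1$, because $(1-\zeta)/(1+\zeta)=\cos\frac\pi{n+1}$. The quantity $\max\psi$ is the one that Lottes [10] minimizes for positive definite problems, and we claim no novelty for (12) as a polynomial.

**Lemma 2.** *In both cases, for $0<t\le1$,*
$$0\le r(t)<1,\qquad 1-r(t)\le2t/\varepsilon,\qquad \varepsilon/2-t\le\psi(t)\le3\varepsilon.$$
*For (11), we also have $\psi(t)\le2\varepsilon e^{-t/(3\varepsilon)}$.*

*Proof.* For $y=\cosh\varphi>1$,
$$\frac{d}{dy}\log(1+T_n(y))=\frac{n\tanh(n\varphi/2)}{\sinh\varphi}\in\Big[\frac n{1+y},\frac n{\sinh\varphi}\Big].$$
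So (11) satisfies $r(t)\le(1-t)^n$ on $[0,\frac12]$ and $|r'(0)|\le2n$. On $[\frac12,1]$ we have $0\le r\le r(\frac12)$. Therefore $r(t)\le2^{-nt}$ on $[0,1]$, and
$$\psi(t)\le\frac t{2^{nt}-1}\le\frac{2^{-nt/2}}{n\log2}.$$
The bound $1-r\le2nt$ follows from convexity on $[0,\frac12]$ and is trivial on $[\frac12,1]$.

For (12), we have $0\le r\le\zeta/(t+\zeta)$, so $\psi\le\zeta\le(\pi/2n)^2$. Markov's inequality gives $|r'|\le n^2$.

In both cases, the lower bound for $\psi$ follows from $\psi+t=t/(1-r)$. ∎

We write $\varepsilon_A,\varepsilon_S$ and $\beta_A,\beta_S$ for the values belonging to the two blocks. The Schur complement always uses (11). We assume that $\beta_A$ and $\beta_S$ lie in a fixed compact subset of $(0,\infty)$. The exact largest eigenvalues are admissible, because $cBB^T\le\tilde S\le BA^{-1}B^T\le CI$.

With $R_A=\hat A-A$ and $R_S=\hat S-\tilde S$, Lemma 2 gives
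$$0\le R_A\le C\varepsilon_AI,\quad \hat A\ge c\,\varepsilon_AI,\qquad 0\le R_S\le C\varepsilon_SI,\quad\hat S\ge c\,\varepsilon_SI.\tag{13}$$

#### 3.3.2 Smoothing Property

Let $\mathbf R=\operatorname{diag}(R_A,R_S)$ and $\mathbf J=\operatorname{diag}(I,-I)$. Step (2) is the iteration preconditioned by $\hat{\mathbf K}=\mathbf K+\mathbf J\mathbf R$. Thus $\mathbf S=\hat{\mathbf K}^{-1}\mathbf J\mathbf R$. We define
$$\bar{\mathbf S}=\mathbf R^{1/2}(\mathbf R+\mathbf J\mathbf K)^{-1}\mathbf R^{1/2},\qquad \mathbf F_m=(I-\bar{\mathbf S})\bar{\mathbf S}^{m-1}.$$
Since $\mathbf K\mathbf S=\mathbf J\mathbf R(I-\mathbf S)$, we have
$$\mathbf R^{1/2}\mathbf S=\bar{\mathbf S}\mathbf R^{1/2},\qquad \mathbf K\mathbf S^m=\mathbf J\mathbf R^{1/2}\mathbf F_m\mathbf R^{1/2}.\tag{14}$$

Errors are measured in the norm
$$\|(u,p)\|_*^2=\varepsilon_A|u|^2+\varepsilon_S|p|^2\sim\varepsilon_Ah^{-2}\|u\|^2+\varepsilon_S\|p\|^2.$$
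The factorization (14) and the decay of $\mathbf F_m$ go back to [2].

**Lemma 3.** *We have $\|\bar{\mathbf S}\|\le1$ and $\|\mathbf F_m\|\le m^{-1/2}$. Moreover,*
$$\|\mathbf S^mx\|_*\le C|\mathbf R^{1/2}x|\le C\|x\|_*.$$

*Proof.* Let $x'=(u',p')$ solve $(\mathbf R+\mathbf J\mathbf K)x'=\mathbf R^{1/2}y$. Testing with $x'$ gives
$$|\bar{\mathbf S}y|^2+\langle Au',u'\rangle=\langle y,\bar{\mathbf S}y\rangle.\tag{15}$$
So $2\bar{\mathbf S}-I$ and $\bar{\mathbf S}$ are contractions. By von Neumann's inequality, $\|\mathbf F_m\|\le\max_\varphi|\sin\varphi\cos^{m-1}\varphi|\le m^{-1/2}$.

Now let $x=(u,p)$ and $y=\mathbf R^{1/2}x$, so that $x'=\mathbf Sx$. By (15),
$$\langle\hat Au',u'\rangle+\langle R_Sp',p'\rangle\le|y|^2.$$
From $B^Tp'=R_Au-\hat Au'$ and $R_A\le\hat A$, we obtain $\langle\tilde Sp',p'\rangle^{1/2}\le2|y|$. Hence $\langle\hat Sp',p'\rangle\le5|y|^2$. The claim for $m=1$ follows from (13), and the general case from (14). ∎

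### 3.4 Convergence Rates

From now on, $\kappa=\varepsilon_A$ and $\Lambda=\log(4/\varepsilon_A)$, except in the periodic case, where $\kappa=0$ and $\Lambda=1$. The next lemma is the main step.

**Lemma 4.** *Let $\bar{\mathbf Z}=\mathbf R^{1/2}\mathbf Z\mathbf R^{1/2}$. Then $\|\bar{\mathbf Z}\|\le C(\varepsilon_A+\varepsilon_S)$. If $D_S=\operatorname{diag}M_p$, there is a constant $c_0>0$ such that $\|\bar{\mathbf Z}\|\le C\delta$, where*
$$\delta=\varepsilon_A+\frac1{k_S+1}\exp\Big(-c_0\,\frac{k_S+1}{\Lambda}\Big).\tag{16}$$

*Proof.* The first bound follows from Lemma 1(a) and (13). It implies the second one if $\Lambda\varepsilon_S>1$. So let $\Lambda\varepsilon_S\le1$.

*Step 1: the low modes of $\tilde S$ are smooth.* For any pressure $q$, put $w=\hat A^{-1}B^Tq$. Then
$$\mathbf K(-w,q)=(R_Aw,-\tilde Sq),\qquad |R_Aw|^2\le C\varepsilon_A\langle\hat Aw,w\rangle=C\varepsilon_A|\tilde S^{1/2}q|^2.$$
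Lemma 1(b) therefore gives, with some constant $C_0$,
$$[q]\le C_0\Lambda[\tilde Sq]+C\varepsilon_A^{1/2}|\tilde S^{1/2}q|+\kappa|q|.\tag{17}$$

Let $Q_{\rm lo}$ be spanned by the eigenvectors of $\tilde S$ with eigenvalues at most $\lambda_0=1/(2C_0\Lambda)$. For $q\in Q_{\rm lo}$, we apply (17) to $q,\tilde Sq,\tilde S^2q,\dots$ in turn. By the inverse inequality, the remainder satisfies $(C_0\Lambda)^j[\tilde S^jq]\le C2^{-j}|q|\to0$. Summing the geometric series gives
$$[q]\le C\varepsilon_A^{1/2}|\tilde S^{1/2}q|+2\kappa|q|\qquad\text{for all }q\in Q_{\rm lo}.\tag{18}$$

*Step 2: splitting the pressure.* By (6), it suffices to bound $\|\mathbf Z\mathbf R^{1/2}y\|_E^2$ for $|y|\le1$. Write $y=(y_u,y_{\rm lo}+y_{\rm hi})$ with $y_{\rm lo}\in Q_{\rm lo}$ and $y_{\rm hi}\perp Q_{\rm lo}$. By Lemmas 1(a) and 2, the parts $y_u$ and $y_{\rm hi}$ contribute at most
$$C\varepsilon_A+C\varepsilon_S\exp\big(-\lambda_0/(3\beta_S\varepsilon_S)\big),$$
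which is of the form (16).

For $q=R_S^{1/2}y_{\rm lo}\in Q_{\rm lo}$, Lemma 2 gives $|q|^2\le C\varepsilon_S$ and $|\tilde S^{1/2}q|^2\le C\varepsilon_S^2$. By (7) and (18),
$$\|\mathbf Z(0,q)\|_E^2\le C\Lambda^2\big(\varepsilon_A\varepsilon_S^2+\kappa^2\varepsilon_S\big)\le C\varepsilon_A.$$
The last step uses $\Lambda\varepsilon_S\le1$ and $\Lambda^2\kappa^2\le C\varepsilon_A$. ∎

**Theorem 1.** *Under the assumptions of Section 2, let $D_S=\operatorname{diag}M_p$. Then, for all $m\ge1$ and $k_A,k_S\ge0$,*
$$\rho(\mathbf M)\le\|\mathbf M\|_*\le C\,\frac{\delta}{\sqrt m}.$$
*If $\delta/\sqrt m$ is below a fixed constant, then also $\|\mathbf M_\ell^W\|_*\le C\delta/\sqrt m$ on all levels. For any other diagonal $D_S\sim M_p$, the same statements hold with $\varepsilon_A+\varepsilon_S$ in place of $\delta$.*

*Proof.* By (14),
$$\mathbf R^{1/2}\mathbf C\mathbf S^m=\bar{\mathbf Z}\mathbf J\mathbf F_m\mathbf R^{1/2}.$$
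Lemmas 3 and 4 give
$$\|\mathbf Mx\|_*\le C|\mathbf R^{1/2}\mathbf C\mathbf S^mx|\le C\delta m^{-1/2}\|x\|_*.$$

For the W-cycle, (14) and $\|\mathbf Z\|\le C$ give $\|\mathbf C\mathbf S^m\|_*\le C$. Hence $\mathbf S^m$ and $(I-\mathbf C)\mathbf S^m$ are bounded. The $*$-norms of consecutive levels are equivalent on the coarser space. So (5) yields
$$\|\mathbf M_\ell^W\|_*\le\sigma+C_1\|\mathbf M^W_{\ell-1}\|_*^2,\qquad \sigma=C\delta/\sqrt m.$$
If $4C_1\sigma\le1$, induction gives $\|\mathbf M_\ell^W\|_*\le2\sigma$. ∎

We have $\delta\le2\varepsilon_A$ whenever
$$\varepsilon_S\le\varepsilon_A\qquad\text{or}\qquad k_S+1\ge c_0^{-1}\Lambda\log(4/\varepsilon_A).\tag{19}$$
The first alternative gives the first row of the table in Section 1.

For the other two rows, take $m=1$ and the smallest $k_S$ allowed by the second alternative. Then $k_A+1\ge cN/\log^2N$ for $N\ge2$. The rate $C\varepsilon_A$ becomes $O(N^{-1}\log^2N)$ for (11) and $O(N^{-2}\log^4N)$ for (12). Only $O(\log^2N)$ of the products then involve $B$ or $B^T$.

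## 4 Lower Bounds for Model Problems

### 4.1 Periodic Setting

In Sections 4.1–4.3 we consider the periodic case with $k=2$, $\mu=1$ and $D_S=\operatorname{diag}M_p$. The scaled stencils do not depend on $h$. We therefore stretch the torus so that the fine cells are unit cubes. Norms are taken per cell, and functions may be complex.

For $\theta\in2\pi h\mathbb Z^d$, let $X(\theta)$ consist of the discrete functions with $x(\cdot+e_j)=e^{i\theta_j}x$ for all $j$. We represent them by their coefficients in one cell. Then $A$ and $B$ become matrices of fixed size, whose entries are trigonometric polynomials of degree at most one in each $\theta_j$. The pressure part of $X(\theta)$ is one-dimensional, and $B=0$ on $X(0)$.

The matrices $\mathbf K$, $\mathbf R$, $\mathbf S$ and $\mathbf Z$ leave invariant the space
$$Y(\theta)=\bigoplus_{\alpha\in\{0,1\}^d}X(\theta+\pi\alpha),$$
whose dimension is fixed.

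Let $\theta=\vartheta e_1$ with $0<\vartheta\le\vartheta_0$, where $\vartheta_0$ is a small constant. On $Y(0)$, the kernel of the scalar stiffness matrix consists of the constants. So on $Y(\theta)$ this matrix has a simple lowest eigenvalue $\lambda(\vartheta)$, and its other eigenvalues are at least $c$. Comparison with $e^{i\vartheta x_1}$ shows that $\lambda\sim\vartheta^2$.

The unit eigenvector $\phi$ lies in $X(\theta)$ and is even in $x_2,\dots,x_d$. It depends smoothly on $\vartheta$ and is a constant function for $\vartheta=0$.

**Lemma 5.** *If $\vartheta_0$ is small enough, then $y=(\phi e_j,0)$ satisfies $\langle\mathbf Zy,y\rangle\ge c$ for $j=1,2$.*

*Proof.* For a nodal basis function $\varphi_i$, the ratio $\|\nabla\varphi_i\|^2/\int\varphi_i$ equals $14d(4/5)^{d-1}$ at a vertex and $8d(4/5)^{d-1}$ at a cell center. So for $\vartheta=0$ the vector $y$ is not the load of a constant force. It is the load of a constant force $\kappa_1e_j$ plus $\mathbf K(we_j,0)$, where $w$ is a nonconstant cell-periodic function.

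Let $w_\vartheta$ be the scalar function in $X(\theta)$ with the same cell coefficients as $w$. Let $y_\vartheta$ be the load of $e^{i\vartheta x_1}e_j$. Smooth dependence on $\vartheta$ gives
$$y=\kappa_1y_\vartheta+\mathbf K(w_\vartheta e_j,0)+O(\vartheta).$$
The exact solution for the force $e^{i\vartheta x_1}e_j$ is $(0,e^{i\vartheta x_1}/(i\vartheta))$ if $j=1$, and $(\vartheta^{-2}e^{i\vartheta x_1}e_2,0)$ if $j=2$. In both cases its interpolation error is $O(\vartheta)$, so $\|\mathbf Zy_\vartheta\|_E\le C\vartheta$.

Put $e=(e_u,e_p)=\mathbf C(w_\vartheta e_j,0)$. By (6) and Lemma 1(a),
$$\langle\mathbf Zy,y\rangle=\mathcal B(e,e)+O(\vartheta).$$
Since $e_p$ is a coarse pressure, Galerkin orthogonality gives $b(e_u,e_p)=0$. Hence $\mathcal B(e,e)=\|\nabla e_u\|^2$.

On every coarse cell, $e_u$ differs from $w_\vartheta e_j$ by a polynomial in $\mathcal Q_2^d$. The function $w$ is periodic and nonconstant, so it is not a polynomial on a coarse cell. By continuity, $\|\nabla e_u\|\ge c$ for small $\vartheta$. ∎

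### 4.2 Arbitrary Polynomial Smoothers

A *polynomial smoother of degree $N$* has the iteration matrix $I-\mathbf N\mathbf K$, where each block of $\mathbf N$ is a real linear combination of products of fewer than $N$ factors $A$, $B$, $B^T$. In the original bases, this allows a Jacobi scaling after each product. For example, $m$ steps of (2) form such a smoother of degree $4m(k_A+1)(k_S+1)$.

**Theorem 2.** *In the periodic setting, for $h\le h_0(N)$, every polynomial smoother of degree $N$ satisfies*
$$\rho\big((I-\mathbf N^T\mathbf K)\,\mathbf C\,(I-\mathbf N\mathbf K)\big)\ge cN^{-2},\qquad \|\mathbf K(I-\mathbf N\mathbf K)\|\ge cN^{-1}.$$

The second norm is equivalent to the one in the smoothing property of [1].

*Proof.* Let $Y^-\subset Y(\theta)$ be the subspace on which $u_2$ is even in $x_2$, while the other velocity components and $p$ are odd. It is invariant under all the matrices involved. An odd, $2$-periodic, piecewise linear function vanishes at all integers. Hence $Y^-$ contains no pressures.

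On $Y^-$, therefore, $\mathbf K=A$ and $\mathbf C$ is an $A$-orthogonal projection. Both smoothers reduce to $\pi(A)$, where $\pi$ is a real polynomial of degree at most $N$ with $\pi(0)=1$. So the two-grid matrix is $A$-selfadjoint on $Y^-$. Its Rayleigh quotient at $y=(\phi e_2,0)\in Y^-$ gives, by Lemma 5,
$$\rho\ge\lambda\,\pi(\lambda)^2\langle\mathbf Zy,y\rangle\ge c\,\lambda\,\pi(\lambda)^2.\tag{20}$$

Let $\lambda_1=\lambda(\vartheta_0)$. The polynomial $s\,\pi(\lambda_1s^2)$ has derivative $1$ at $s=0$. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2N+1)$. As $h\to0$, the available values $\lambda(\vartheta)$ become dense in $[0,\lambda_1]$. For $h\le h_0(N)$, they capture half of the maximum modulus of any such polynomial. This proves the first bound.

For the second bound, let $v$ and $q$ be the elements of $X(\vartheta e_1)$ that have the cell coefficients of the constant functions $(e_1,0)$ and $(0,1)$. Then $\mathbf Kv$ and $\mathbf Kq$ are $O(\vartheta)$. Consequently,
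$$\langle\mathbf K(I-\mathbf N\mathbf K)v,q\rangle=\langle\mathbf Kv,q\rangle+O(\vartheta^2)=\pm i\vartheta+O(\vartheta^2).$$
The left-hand side is a trigonometric polynomial in $\vartheta$ of degree at most $N+1$. By Bernstein's inequality, its maximum modulus is at least $1/(N+1)$. The same density argument completes the proof. ∎

### 4.3 The Uzawa Smoother

**Theorem 3.** *In the periodic setting, for given $m,k_A,k_S$ and all sufficiently small $h$, the following hold.*

*(a) $\rho(\mathbf M)\ge c\,\varepsilon_A/m$.*

*(b) If $\delta\le2\varepsilon_A$, then $\rho(\mathbf M)\sim\varepsilon_A/\sqrt m$.*

*(c) $\rho(\mathbf M)\ge c\,36^{-m(k_S+1)}-Cm\,\varepsilon_A^{1/2}$.*

For $m=1$, parts (a) and (c) and Theorem 1 combine to
$$c\big(\varepsilon_A+e^{-C(k_S+1)}\big)\le\rho(\mathbf M)\le C\big(\varepsilon_A+e^{-c(k_S+1)}\big).$$
So, for one step on periodic meshes, a logarithmic Schur degree is necessary and sufficient for the rate $\varepsilon_A$.

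*Proof of (a).* In (20) we have $\pi(\lambda)=r(\lambda/\beta_A)^m$, with the velocity polynomial $r$. If $\lambda$ is a small fixed multiple of $\varepsilon_A/m$, Lemma 2 gives $\pi(\lambda)\ge\frac12$. ∎

For (b) and (c), note that, by (14), $\mathbf M$ and $\bar{\mathbf Z}\mathbf J\mathbf F_{2m}$ have the same nonzero eigenvalues. It suffices to bound the trace of the latter from below, in modulus, on an invariant subspace of bounded dimension.

*Proof of (b).* By (a) and Theorem 1, only the lower bound for large $m$ remains to be shown.

*Step 1: splitting.* Let $Y^+\subset Y(\theta)$ be the subspace fixed by the reflections in $x_2,\dots,x_d$. Let $q$ be a unit pressure in $X(\theta)$. We split orthogonally
$$Y^+=L\oplus H,\qquad L=\operatorname{span}\{(\phi e_1,0),(0,q)\}.$$
Both parts are invariant under $\mathbf R$ and $A$.

Since $B=0$ on $X(0)$, we have $B^Tq=b_0\,\phi e_1+z$ with $(z,0)\in H$ and $|z|\le C\vartheta$. The formula $b(v,q)=(v,\nabla q)$ shows that $|b_0|\sim\vartheta$, and we choose the phase of $q$ so that $b_0>0$. The vector $z$ is the only coupling between $L$ and $H$ in $\mathbf K$.

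Let $\vartheta$ be at most a small multiple of $(\varepsilon_A\varepsilon_S)^{1/2}$. By (13), the eigenvalue of $\tilde S$ on $q$ is at most $C\vartheta^2/\varepsilon_A$. By Lemma 2, the eigenvalues of $\mathbf R$ on $L$ therefore satisfy $\alpha_A\sim\varepsilon_A$ and $\alpha_S\sim\varepsilon_S$. We put
$$\omega=\frac{b_0}{(\alpha_A\alpha_S)^{1/2}}\sim\frac{\vartheta}{(\varepsilon_A\varepsilon_S)^{1/2}},\qquad W=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad U=(I+\omega W)^{-1}.$$
Since $\lambda/\alpha_A\le C\omega^2$, the $L$-block of $\mathbf J\mathbf K$, multiplied on both sides by $\mathbf R^{-1/2}$, is $\omega W+O(\omega^2)$.

On $H$ we have $A\ge cI$. The pressures in $H$ belong to the summands with $\alpha\ne0$, where the inf-sup condition gives $|B^Tp|\ge c|p|$. So the $H$-blocks of $\mathbf J\mathbf K$ and $\mathbf R+\mathbf J\mathbf K$ have uniformly bounded inverses.

Let $\bar{\mathbf S}_H$ be formed like $\bar{\mathbf S}$ from these blocks. The vector $x=(\mathbf R+\mathbf J\mathbf K)_{HH}^{-1}\mathbf R^{1/2}y$ satisfies $(\mathbf J\mathbf K)_{HH}x=\mathbf R^{1/2}(y-\bar{\mathbf S}_Hy)$. Hence $|\bar{\mathbf S}_Hy|\le C|y-\bar{\mathbf S}_Hy|$. As in (15), we also have $|\bar{\mathbf S}_Hy|^2+|y-\bar{\mathbf S}_Hy|^2\le|y|^2$. Thus $\|\bar{\mathbf S}_H\|\le\varsigma$ for a constant $\varsigma\in(0,1)$.

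*Step 2: the iteration.* Let $y\in Y^+$, let $(\mathbf R+\mathbf J\mathbf K)x=\mathbf R^{1/2}y$, and put $y'=\bar{\mathbf S}y=\mathbf R^{1/2}x$. Since $|y'|\le|y|$, the coefficient of $q$ in $x$ is at most $\alpha_S^{-1/2}|y|$ in modulus. So the coupling term in the $H$-equation is $O(\omega|y|)$, and $|x_H|\le C(|y_H|+\omega|y|)$. The coupling term in the scaled $L$-equation is $O(\omega|x_H|)$. Therefore
$$|y_H'|\le\varsigma|y_H|+C\omega|y|,\qquad y_L'=Uy_L+O\big(\omega|y_H|+\omega^2|y|\big).\tag{21}$$
Iterating, we obtain for $|y|\le1$
$$\bar{\mathbf S}^jy=U^jy_L+O\big(\varsigma^j|y_H|+\omega+j\omega^2\big).\tag{22}$$

Now let $c_1\le\omega\sqrt m\le2c_1$, where $c_1$ is a small constant and $m$ is large depending on $c_1$. The $O$-constants below do not depend on $c_1$.

For a unit vector $y\in H$, we apply (22) with $j=\lceil\log\omega/\log\varsigma\rceil\le m$. Since $\bar{\mathbf S}$ is a contraction, this gives $|\bar{\mathbf S}^iy|\le C\omega$ for all $i\ge m$. Hence
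$$|\mathbf F_{2m}y|=|\mathbf F_m\bar{\mathbf S}^my|\le C\omega m^{-1/2}.$$

For a unit vector $y\in L$, (21) shows that $(I-\bar{\mathbf S})y-(I-U)y$ has an $H$-part of size $O(\omega)$ and an $L$-part of size $O(\omega^2)$. So $\bar{\mathbf S}^{2m-1}$ maps this difference to a vector of size $O(\omega^2)$. To $(I-U)y=\omega WUy$ we apply (22). Altogether, on $L\oplus H$,
$$\mathbf F_{2m}=\omega WU^{2m}\oplus0+O\big(\omega(m^{-1/2}+m\omega^2)\big).$$

*Step 3: the trace.* Lemma 4 gives $\|\bar{\mathbf Z}\|\le C\varepsilon_A$, and Lemma 5 gives $\bar Z_{11}\ge c\,\varepsilon_A$ for the first diagonal entry of the $L$-block. By (7), $\|\mathbf Z(0,q)\|_E\le C\vartheta$. So, by (6), the other three entries of that block are $O(\omega\varepsilon_A)$. Consequently,
$$\operatorname{tr}_{Y^+}(\bar{\mathbf Z}\mathbf J\mathbf F_{2m})=\bar Z_{11}\,\omega\,\frac{\sin(2m\arctan\omega)}{(1+\omega^2)^m}+O\big(\varepsilon_A\omega(m^{-1/2}+c_1^2)\big).$$

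For large $m$, the argument of the sine ranges over an interval of length at least $\pi$. The number $\omega$ is a continuous function of $\vartheta$, $\beta_A$ and $\beta_S$. So for small $h$, some available frequency makes the sine at least $\frac12$ in modulus. Choosing first $c_1$ small and then $m$ large, we obtain $|\operatorname{tr}|\ge c\,\varepsilon_A/\sqrt m$. ∎

*Proof of (c).* We may assume that $\varepsilon_A$ is small, since otherwise the right-hand side is negative. We work on $Y(0)$ modulo constants. There $A$ and $\tilde S$ are bounded below by $cI$. Hence $\hat{\mathbf K}^{-1}$ is bounded and $BA^{-1}B^T=\tilde S+O(\varepsilon_A)$.

This space contains no coarse pressure. So the pressure block of $\mathbf Z$ equals that of $\mathbf K^{-1}$, which is $-(BA^{-1}B^T)^{-1}$. Write $r_S=r(\tilde S/\beta_S)=R_S\hat S^{-1}$. By (13),
$$\bar{\mathbf Z}\mathbf J=0\oplus R_S\tilde S^{-1}+O(\varepsilon_A^{1/2}),\qquad \bar{\mathbf S}=0\oplus r_S+O(\varepsilon_A^{1/2}).$$
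Since $R_S\tilde S^{-1}(I-r_S)=r_S$, it follows that
$$\operatorname{tr}(\bar{\mathbf Z}\mathbf J\mathbf F_{2m})=\operatorname{tr}r_S^{2m}+O(m\varepsilon_A^{1/2}).$$

The matrix $r_S$ is positive semidefinite, and (11) satisfies $r\ge6^{-n}$ on $[0,\frac12]$. So it remains to find an eigenvalue of $\tilde S$ on $Y(0)$ that is at most $\beta_S/2$. On the torus, $\|\operatorname{div}v\|\le\|\nabla v\|$. Hence the checkerboard pressure $q$ has an eigenvalue of at most $\|q\|^2/|q|^2=2^{-d}$. On the other hand, testing with the interpolants of $e^{i\vartheta x_1}e_1$ and $e^{i\vartheta x_1}$ gives
$$\beta_S\ge(3/2)^d\,(1-C\vartheta)\,\frac{\vartheta^2}{\vartheta^2+C\varepsilon_A}\ge1$$
for a fixed small $\vartheta$ and sufficiently small $\varepsilon_A$. ∎

### 4.4 No-slip Conditions on the Square and the Cube

The next result covers the geometry of the driven cavity tests in [1]. We take $c_0$ in (19) to be the smaller of its values for the periodic and the no-slip case.

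**Corollary 1.** *Consider (1) on $\Omega=(0,1)^d$ with $\mu=1$, $\gamma=0$, uniform Cartesian meshes, $k=2$ and $D_S=\operatorname{diag}M_p$. If (19) holds, then for all sufficiently small $h$,*
$$\|\mathbf M\|_*\sim\varepsilon_A/\sqrt m.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, it suffices to consider sequences $h\to0$ along which $\beta_A$ and $\beta_S$ converge.

Fix $\chi\in C_0^\infty(\Omega)$ with $\|\chi\|=1$. For $x\in Y(\theta)$, extended to the whole lattice, let $x^h$ be obtained by multiplying each coefficient by $h^{d/2}\chi$ at its node. Inner products of such vectors converge to the periodic ones. Operators with a fixed stencil commute with $x\mapsto x^h$ up to $o(1)$.

In particular, the limits of $\beta_A$ and $\beta_S$ bound the periodic spectra of $A$ and $\tilde S$. For these limit values, the proof of Theorem 3(b) provides a frequency $\theta\notin\pi\mathbb Z^d$ and an eigenvector $x\in Y(\theta)$ of the periodic two-grid matrix. Its eigenvalue has modulus at least $c\,\varepsilon_A/\sqrt m$. For this $\theta$, normalizing the pressure of a vector $y^h$ changes it only by $o(1)$.

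It remains to treat the nonlocal matrix $\mathbf C$, which is bounded by Lemma 1(a). Split any $y\in Y(\theta)$ into a coarse function and $y_e=\mathbf Cy$. Then $\mathbf Cy^h=\mathbf Cy_e^h+o(1)$ and $\mathbf P^T\mathbf Ky_e^h=o(1)$. Since $\mathbf K\mathbf C$ is symmetric and $(I-\mathbf C)y_e^h$ is a bounded coarse vector, we get for $y,v\in Y(\theta)$
$$\langle\mathbf Cy^h,\mathbf Kv^h\rangle=\langle\mathbf Cy_e^h,\mathbf Kv_e^h\rangle+o(1)=\langle y_e^h,\mathbf Kv_e^h\rangle+o(1)\to\langle\mathbf Cy,\mathbf Kv\rangle.$$
The matrix $\mathbf K$ is invertible on $Y(\theta)$, and $\mathbf S$ has a fixed stencil. Hence $\langle\mathbf Mx^h,w^h\rangle\to\langle\mathbf Mx,w\rangle$ for every $w\in Y(\theta)$. Taking $w=\operatorname{diag}(\varepsilon_AI,\varepsilon_SI)x$ proves the claim. ∎

## 5 Conclusions and Outlook

With the pressure mass diagonal, the rate is governed by the velocity polynomial, and the Schur polynomial only has to pass a polylogarithmic threshold. One Uzawa step then suffices. With the polynomial (12), a purely local smoother matches, up to logarithms, the rate $N^{-2}$ known for positive definite problems.

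These results describe the rate for a given amount of smoothing work, with unspecified constants. They do not identify the fastest small parameters on a particular machine. The lower bounds are proved only for $\mathcal Q_2$-$\mathcal Q_1$ elements on Cartesian meshes. For no-slip conditions, they concern the contraction number and not the spectral radius.

Three questions remain open here:

- Can the threshold $\log^2k_A$, whose second logarithm comes from (8), be reduced to $\log k_A$ on polygons and polyhedra?
- Does (16) hold for the other diagonals $D_S$ of [1], which need not satisfy (4)?
- Can the rate $N^{-2}$ be attained without any logarithm?

## Appendix A. Two Auxiliary Estimates

**Proof of (4).** Let $n=k-1$. Let $l_i$ be the Lagrange basis for the $n+1$ Gauss–Lobatto points $x_i\in[-1,1]$, with weights $w_i=\int l_i$, and let $L_n$ be the Legendre polynomial.

The quadrature is exact up to degree $2n-1$. It gives $2/n$ instead of $2/(2n+1)$ for $L_n^2$, and $w_iL_n(x_i)^2=2/(n(n+1))$. The coefficient of $L_n$ in $l_i$ is $\frac n2w_iL_n(x_i)$. Hence
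$$w_i-\int l_i^2=\Big(\frac n2w_iL_n(x_i)\Big)^2\Big(\frac2n-\frac2{2n+1}\Big)=\frac{w_i}{2n+1}.$$

Under uniform refinement, the Jacobian determinant of each cell $\tau$ is constant up to a factor $1+O(h)$. So the pressure basis functions satisfy
$$\int_\tau\varphi_i^2=\kappa_0\int_\tau\varphi_i+O(h|\tau|),\qquad \kappa_0=\Big(\frac{2n}{2n+1}\Big)^d.$$
If $g$ is constant on $\tau$, the contribution of $\tau$ to $\langle g,q\rangle-\kappa_0(g,q)$ is therefore $O(h\|g\|_\tau\|q\|_\tau)$. For general $g$, the difference from its mean value on $\tau$ adds $O(h\|\nabla g\|_\tau\|q\|_\tau)$. Summing over the cells gives (4). ∎

**Proof of (8).** Extend $g$ to $\mathbb R^d$ by an operator that is bounded in both $L^2$ and $H^1$, and recall that $\|g\|\le C\|\nabla g\|$. We treat each corner separately if $d=2$. If $d=3$, we treat each edge separately and integrate over the planes orthogonal to it. With $s=h/\kappa$, it then suffices to prove on $\mathbb R^2$ that
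$$\|g/(|x|+h)\|\le C\Lambda\big(\|\nabla g\|+s^{-1}\|g\|\big).$$

The region $|x|\ge s$ is trivial. For $|x|<s$, multiply $g$ by a cutoff that equals one there, vanishes for $|x|\ge2s$, and has gradient $O(1/s)$. To the product $z$ we apply Leray's inequality on the disk of radius $4s$,
$$\int\frac{z^2}{|x|^2\log^2(4s/|x|)}\,dx\le4\int|\nabla z|^2\,dx.$$
Since $\log(4s/h)=\Lambda$, we have $|x|\log(4s/|x|)\le2\Lambda(|x|+h)$, and the claim follows. ∎

## References

[1] D. Jodlbauer, U. Langer, T. Wick, W. Zulehner. Matrix-free monolithic multigrid methods for Stokes and generalized Stokes problems. arXiv:2205.15770, 2022.

[2] J. Schöberl, W. Zulehner. On Schwarz-type smoothers for saddle point problems. *Numer. Math.* 95 (2003).

[3] D. Drzisga, L. John, U. Rüde, B. Wohlmuth, W. Zulehner. On the analysis of block smoothers for saddle point problems. *SIAM J. Matrix Anal. Appl.* 39 (2018).

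[4] R. Verfürth. A multilevel algorithm for mixed problems. *SIAM J. Numer. Anal.* 21 (1984).

[5] W. Hackbusch. *Multi-Grid Methods and Applications.* Springer, 1985. (Source of the standard W-cycle perturbation argument used in Theorem 1.)

[6] A. Ecker, W. Zulehner. On the smoothing property of multi-grid methods in the non-symmetric case. *Numer. Linear Algebra Appl.* 3 (1996).

[7] D. Braess, R. Sarazin. An efficient smoother for the Stokes problem. *Appl. Numer. Math.* 23 (1997).

[8] W. Zulehner. A class of smoothers for saddle point problems. *Computing* 65 (2000).

[9] S. C. Brenner, H. Li, L.-Y. Sung. Multigrid methods for saddle point problems: Stokes and Lamé systems. *Numer. Math.* 128 (2014).

[10] J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. arXiv:2202.08830, 2022.

[11] Y. He, S. P. MacLachlan. Local Fourier analysis for mixed finite-element methods for the Stokes equations. arXiv:1903.02704, 2019.

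[12] P. E. Farrell, Y. He, S. P. MacLachlan. A local Fourier analysis of additive Vanka relaxation for the Stokes equations. arXiv:1908.09949, 2019.

[13] J. Cahouet, J.-P. Chabard. Some fast 3D finite element solvers for the generalized Stokes problem. *Int. J. Numer. Methods Fluids* 8 (1988).

[14] R. B. Kellogg, J. E. Osborn. A regularity result for the Stokes problem in a convex polygon. *J. Funct. Anal.* 21 (1976).

[15] M. Dauge. Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I: Linearized equations. *SIAM J. Math. Anal.* 20 (1989).

[16] V. Maz'ya, J. Rossmann. *Elliptic Equations in Polyhedral Domains.* American Mathematical Society, 2010.
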